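# Lattice Crystallization of Representations in Deep InfoMax with Two-Sided Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-injected Deep InfoMax learns Gaussian representations by adding Gaussian noise of magnitude $\sigma$ to one of its two normalized branches. We ask what is learned when the other branch also receives noise, of magnitude $\tau>0$. For all $\sigma,\tau>0$ and in every dimension, every optimal augmentation-invariant encoder turns out to be discrete. When $\tau\ll\sigma\ll1$, the optimal objective falls short of the channel capacity by an amount exponentially small in $\sigma/\tau$. For invariant encoders, we identify the exponent with a geometric constant in every dimension. In dimensions $1$, $8$ and $24$, we determine the exponent over all encoders and show that near-optimal representations crystallize. They are Gaussian at large scales, but at scale $\sqrt{\sigma\tau}$ they converge to the integer lattice, the $E_8$ lattice and the Leech lattice, respectively.

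## 1 Introduction

The distribution of learned representations matters for generative modeling, statistical analysis and outlier detection. Self-supervised representation learning (SSRL) methods shape this distribution in several ways. Some penalize deviations from a Gaussian explicitly (Balestriero & LeCun, 2025). Others produce approximately Gaussian embeddings as a by-product of a contrastive loss (Betser et al., 2026). Many can be interpreted as latent distribution matching (Mikulasch & Zenke, 2026).

Butakov et al. (2025) gave an exact mechanism within Deep InfoMax (DIM; Hjelm et al., 2019). They normalize the embeddings of two views, add Gaussian noise to one of them, and maximize the mutual information between the results. This objective is at most the capacity of the noisy channel, and it can reach the capacity only if the embeddings are Gaussian.

Their construction leaves the second branch noiseless. Yet the methods to which they apply it, SimCLR (Chen et al., 2020) and VICReg (Bardes et al., 2022), treat the two views symmetrically. It is therefore natural to ask: *which distribution is matched if both branches are noisy?*

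One might expect a Gaussian again, since the noises are Gaussian and the constraints are quadratic. However, the two noises make opposite demands. Through the stronger noise, the embeddings should look Gaussian. Through the weaker one, they should be exactly recoverable. We show that this conflict leads to a sphere packing problem posed in space and in frequency at once. Our contributions are as follows:

1. We prove that any amount of noise in the second branch makes optimal invariant encoders discrete, in every dimension.
2. We find the exponential rate at which the optimal objective approaches the capacity. In dimensions $1$, $8$ and $24$ the rate is explicit, and the converse holds for arbitrary encoders, data and augmentations.
3. We prove that in these dimensions all encoders attaining this rate converge locally to $\mathbb Z$, $E_8$ and the Leech lattice.

Using a recent preprint (OpenAI, 2026), we also obtain the rate in dimension $2$, where invariant encoders converge to the hexagonal lattice.

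Section 2 collects the background, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 discusses their scope. Proofs are given in Appendices A and B.

## 2 Background

We first recall the facts we need about sphere packings, and then the one-sided method.

### 2.1 Preliminaries

We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and Kullback–Leibler divergence, all in nats. The density of $\mathcal N(0,s^2\mathrm I)$ on $\mathbb R^d$ is $\phi_s$, and $\phi=\phi_1$. The Fourier transform is $\hat F(\xi)=\int F(x)e^{-2\pi i\langle x,\xi\rangle}dx$. The open ball of radius $R$ about the origin is $B_R$. For a measure $\nu$, we write $\nu(K)=\int K\,d\nu$.

A set is *$R$-separated* if its distinct points are at distance at least $R$. The packing constant $\Delta_d$ is defined so that the largest $1$-separated subset of a cube of side $L\to\infty$ has $(\Delta_d+o(1))L^d$ points.

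**Definition 2.1.** A *certificate of radius $R$* is an even continuous function $F\colon\mathbb R^d\to\mathbb R$, with $F$ and $\hat F$ both $O((1+|x|)^{-d-\eta})$ for some $\eta>0$, such that
$$F(0)=\hat F(0)=1,\qquad F\le0\ \text{ outside }B_R,\qquad \hat F\ge0 .$$
The infimum of $R^2$ over all certificates is denoted by $L_d$.

**Theorem 2.2** (Cohn & Elkies, 2003). *Certificates exist in every dimension. If there is one of radius $R$, then $\Delta_d\le R^d$.*

The following lattices $\Lambda_d$ have covolume one, are isometric to their duals, and have minimal distance $R_d$.

| $d$ | $1$ | $2$ | $8$ | $24$ |
|---|---|---|---|---|
| $\Lambda_d$ | $\mathbb Z$ | hexagonal | $E_8$ | Leech |
| $R_d^2$ | $1$ | $2/\sqrt3$ | $2$ | $4$ |

**Theorem 2.3** (Sharp certificates). *For $d\in\{1,2,8,24\}$ there is a certificate $F$ of radius $R_d$. For $d=1$, it can be chosen so that $\hat F$ vanishes only at nonzero integers. For $d\in\{8,24\}$, it can be chosen so that $\hat F(x)=0$ only if $|x|^2$ is an even integer and $|x|\ge R_d$.*

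For $d=1$, take $F(x)=(1-|x|)_+$. The case $d=8$ is Theorem 3 of Viazovska (2017). For $d=24$, see Section 4 of Cohn et al. (2017), where strict positivity elsewhere follows from Lemmas A.2 and A.3 and the value $\hat F(\sqrt2)=1/156$. The case $d=2$ is the main result of the preprint OpenAI (2026). Only our statements specific to $d=2$ depend on it.

Let $\mathcal K_R$ be the space of real Schwartz functions whose Fourier transforms are compactly supported in $B_R$. We borrow the following term from Torquato et al. (2015).

**Definition 2.4.** A measure $\nu\ge0$ on $\mathbb R^d$ is *$R$-stealthy* if $\sup_x\nu(x+B_1)<\infty$ and $\nu(K)=\int K\,dx$ for all $K\in\mathcal K_R$.

Such a measure agrees with Lebesgue measure at frequencies below $R$. By Poisson summation, the counting measure of $\Lambda_d$ is $R_d$-stealthy.

### 2.2 Noise-injected Deep InfoMax

Let $X,X'$ be two views of the data, let $f$ be an encoder with values in $\mathbb R^d$, and put $U=f(X)$, $U'=f(X')$. We assume that $U$ and $U'$ are *normalized*: every coordinate has mean $0$ and variance $1$. Throughout, $N,N',N''$ are standard Gaussian vectors, independent of each other and of the data.

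Theorem 3.4 of Butakov et al. (2025) states that
$$I(U+\sigma N;\,U')\le C:=\frac d2\log\Big(1+\frac1{\sigma^2}\Big).\tag{1}$$
Under their assumption on the augmentation, equality holds exactly when $U\sim\mathcal N(0,\mathrm I)$ and $U=g(U)=g(U')$ for some function $g$.

We call $f$ *invariant* if $U=U'$ almost surely. Suppose that equality in (1) is attainable. Then $g\circ f$ is an invariant encoder with a Gaussian law. Composing it with measurable maps realizes every normalized law by an invariant encoder. For such data, optimizing over invariant encoders is the same as optimizing over the law of $U=U'$.

## 3 Deep InfoMax with noise in both branches

We now maximize
$$I(Y;Y'),\qquad Y=U+\sigma N,\quad Y'=U'+\tau N',\qquad\sigma,\tau>0 .$$
The *gap* of the pair $(U,U')$ is $\delta=C-I(Y;Y')$. The decomposition in Lemma 3.1 of Butakov et al. (2025) takes the following form.

**Lemma 3.1.** *For every normalized pair,*
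$$\delta=D\big(Y\,\|\,\mathcal N(0,(1+\sigma^2)\mathrm I)\big)+I(U;Y\mid Y').$$

For $\tau=0$, both terms can vanish together. For $\tau>0$, the Gaussian invariant encoder has gap
$$\frac d2\log\Big(1+\frac{\tau^2}{\sigma^2(1+\tau^2)}\Big),\tag{2}$$
which decays only quadratically in $\tau/\sigma$.

Let $\delta_{\rm inv}$ be the infimum of the gap over normalized pairs with $U=U'$. Let $\delta_{\rm all}$ be its infimum over all normalized pairs, with arbitrary joint law. No encoder on any data has gap below $\delta_{\rm all}$. If equality in (1) is attainable for the data, then the best gap of an encoder lies in $[\delta_{\rm all},\delta_{\rm inv}]$.

### 3.1 Discreteness of optimal representations

Our first result holds at all noise levels, including the symmetric case $\tau=\sigma$.

**Theorem 3.2** (Discreteness). *Let $d\ge1$ and $\sigma,\tau>0$. The functional
$$J(\mu)=I(U+\sigma N;\,U+\tau N'),\qquad U\sim\mu,$$
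attains its maximum over normalized laws. The support of every maximizer has finitely many points in each bounded set. The same is true of every local maximizer in total variation.*

Thus, the Gaussian law is not even a local maximizer. An optimal invariant encoder is a vector quantizer, although nothing in the objective prescribes a codebook.

### 3.2 Lattice matching

To describe the codebook, we introduce a large parameter and a length scale:
$$\beta=\frac{\pi\sigma}{\sqrt2\,\tau},\qquad \ell=\big(4\sqrt2\,\pi\sigma\tau\big)^{1/2},\qquad\text{so that}\qquad\beta=\frac{4\pi^2\sigma^2}{\ell^2}=\frac{\ell^2}{8\tau^2}.\tag{3}$$

**Definition 3.3.** Let $U\sim\mu$, and let $V\sim\mathcal N(0,\mathrm I)$. The *local view* of $U$ is the random measure
$$A\longmapsto\frac{\mu(V+\ell A)}{\ell^d\,\phi(V)}.$$

The local view magnifies $\mu$ around a typical location and divides out the Gaussian envelope. Limits of local views are taken in distribution, for the vague topology.

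**Theorem 3.4** (Lattice matching). *Let $d\in\{1,2,8,24\}$.*

*(a) As $\sigma\to0$ and $\tau/\sigma\to0$, at arbitrary relative rates, both $\delta_{\rm inv}$ and $\delta_{\rm all}$ equal*
$$\exp\Big(-\big(R_d^2+o(1)\big)\frac{\pi\sigma}{\sqrt2\,\tau}\Big).$$

*(b) Let $\sigma_n\le1$ and $\beta_n\to\infty$. Let $(U_n,U_n')$ be normalized pairs with gaps at most $\exp(-(R_d^2-o(1))\beta_n)$. If $d=2$, assume also that $U_n=U_n'$. Then $U_n\to\mathcal N(0,\mathrm I)$ in distribution. The local views of $U_n$ are tight, and each of their subsequential limits is almost surely the counting measure of an isometric copy of $\Lambda_d$.*

Suppose that equality in (1) is attainable for the data. In the regime of part (a), the gap hypothesis of part (b) then holds for all encoders whose gaps are within a factor $e^{o(\beta)}$ of the best possible.

For example, in dimension $8$ the optimal gap is $\exp(-(\sqrt2\,\pi+o(1))\sigma/\tau)$. Near a typical point $v$, the embeddings concentrate on a copy of $\ell E_8$, and each site carries mass $(1+o(1))\ell^8\phi(v)$. Neither invariance nor discreteness is assumed here.

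### 3.3 General case

In arbitrary dimension, the role of $R_d^2$ is played by
$$\Gamma_d=\sup\{R^2:\ \text{some $R$-stealthy measure on $\mathbb R^d$ has $R$-separated support}\}.$$
By rescaling, $\Gamma_d$ is at least the product of the minimal distances of any lattice and its dual. It is thus a non-periodic, weighted version of the constant of Bergé & Martinet (1989).

**Theorem 3.5** (Gap exponent). *Fix $d\ge1$. As $\beta\to\infty$, uniformly in $0<\sigma\le1$,*
$$\frac{\Gamma_d}{1+\sigma^2}-o(1)\le\frac1\beta\log\frac1{\delta_{\rm inv}}\le\Gamma_d+o(1),\qquad\frac1\beta\log\frac1{\delta_{\rm all}}\le L_d+o(1).$$
*In particular, $\Gamma_d\le L_d$.*

Hence $\Gamma_d$ is the exact exponent for invariant encoders as $\sigma\to0$. At the fixed value $\sigma=0.1$ used by Butakov et al. (2025), the two bounds on the exponent differ by one percent.

The converse works as follows. Suppose that the gap is at most $e^{-R^2\beta}$. The first term in Lemma 3.1 forces any limit $\nu$ of local views to be $R$-stealthy. The second term bounds the entropy of $U$ by that of a sphere packing, which forces $\nu$ to have heavy atoms:
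$$\mathbb E\sum_{x\in[0,1)^d}\nu(\{x\})^2\ge R^d/\Delta_d .$$
On the other hand, a certificate of radius at most $R$ shows that this expectation is at most $1$ for a stationary $R$-stealthy measure. The two bounds meet at $R=R_d$, and the equality case identifies the lattice.

## 4 Connection to other work

**Discrete optimal inputs.** Smith (1971) used analyticity of a first-order optimality condition to prove discreteness for the amplitude-constrained scalar channel. In higher dimensions, that approach does not give isolated points, and optimal inputs can fill concentric circles (Shamai & Bar-David, 1995). Theorem 3.2 instead continues a second-order condition to complex inputs, which gives isolated points in every dimension.

Second variations of Gaussian-smoothed entropies were used by Abbe & Zheng (2012) to show that Gaussian inputs can be suboptimal in network problems. Their Hermite expansion already suffices to see that the Gaussian does not maximize $J$. Dytso et al. (2016) use discrete and mixed inputs to balance two noise levels. Kireeva & Mourrat (2023) study the information between conditionally independent observations of a fixed input.

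**Lattice Gaussian coding.** Placing Gaussian weights on a lattice, so that the noisy output is nearly Gaussian, is the idea of Ling & Belfiore (2014). Our construction adapts it to stealthy measures. The new parts of Theorems 3.4 and 3.5 are the converses over all laws and the description of all near-optimizers.

**Linear programming bounds.** We use certificates in the dual manner familiar from bounds for designs (Delsarte et al., 1977). The passage from allowed distances to an even lattice follows Section 8 of Cohn & Elkies (2003). Böröczky et al. (2023) prove stability for near-optimal packings, whereas our laws need not be supported on packings at all. Bounding the local mass of a stealthy process by a band-limited majorant is an argument of Ghosh & Lebowitz (2018).

**Symmetric noise injection.** For $\tau=\sigma\ll1$, the Gaussian gap (2) is about half a bit per dimension. If $U=U'$ is uniform on a code, then $I(Y;Y')\ge H(U)-H(U\mid Y)-H(U\mid Y')$. By Fano's inequality, normalized capacity-achieving codes therefore have gap $o(d)$ as $d\to\infty$. The advantage of discrete representations is thus not confined to exponentially small terms.

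## 5 Discussion

We have determined how noise in the second branch changes the distribution matched by Deep InfoMax. The results indicate the following:

1. Exact Gaussian matching by invariant encoders depends on one branch being noiseless.
2. Weak noise in that branch preserves Gaussianity at large scales, while forcing atoms to form at scale $\sqrt{\sigma\tau}$.
3. In the dimensions with sharp certificates, the arrangement of these atoms is universal.

These statements concern the population objective. Crystallization is proved under an exponentially small gap, and we do not claim that stochastic training reaches this regime. The convergence is also local, so the orientation of the lattice may vary across the embedding space.

**Future work.** We have not determined the exact exponent at fixed $\sigma$, or the value of $\Gamma_d$ in other dimensions. It also remains open whether invariance can be dropped from Theorem 3.2 and from the planar case of Theorem 3.4(b).

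## A Complete proofs

### Proof of Lemma 3.1

Since $Y-U-Y'$ is a Markov chain, $I(Y;Y')=I(U;Y)-I(U;Y\mid Y')$. Since $\mathbb E|Y|^2=d(1+\sigma^2)$,
$$C-I(U;Y)=h\big(\mathcal N(0,(1+\sigma^2)\mathrm I)\big)-h(Y)=D\big(Y\,\|\,\mathcal N(0,(1+\sigma^2)\mathrm I)\big).\qquad\square$$

### Proof of Theorem 3.2

Put $p_t=\mu*\phi_t$, and define $\omega$ by $\omega^{-2}=\sigma^{-2}+\tau^{-2}$. When $U=U'$, the statistic $\omega^2(Y/\sigma^2+Y'/\tau^2)$ is sufficient for $U$. It equals $U$ plus Gaussian noise of magnitude $\omega$. Hence
$$J(\mu)=I(U;Y)+I(U;Y')-I(U;Y,Y')=h(p_\sigma)+h(p_\tau)-h(p_\omega)+\text{const}.\tag{4}$$

*Step 1: existence.* The centered laws with all coordinate variances at most $1$ form a weakly compact set. On this set, $h(p_t)$ is weakly continuous. Indeed, the densities converge pointwise and are uniformly bounded, and
$$p_t|\log p_t|\le c\,(1+|y|)\,p_t+c\,e^{-|y|/2}$$
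has uniformly small tails. So $J$ has a maximizer there.

Stretch each nonconstant coordinate of this maximizer to variance $1$, and replace each constant coordinate by an independent random sign. The old outputs can be simulated from the new ones, separately in each branch. Hence $J$ does not decrease, and we obtain a normalized maximizer.

*Step 2: the second variation.* Let $\mu$ be a local maximizer, and let $s=\min(\sigma,\tau)>\omega$. Let $\mathcal H_t$ be the complex Hilbert space with norm $\|k\|_t^2=\int|k|^2/p_t$. For $t<t'$, convolution with $\phi_{\sqrt{t'^2-t^2}}$ is a contraction from $\mathcal H_t$ to $\mathcal H_{t'}$, by Cauchy–Schwarz. Write $P\colon\mathcal H_\omega\to\mathcal H_s$ for this map.

Let $m(u)=(1,u_1,\dots,u_d,u_1^2,\dots,u_d^2)$. If $\psi$ is real and bounded with $\int\psi m\,d\mu=0$, then $(1+\epsilon\psi)\mu$ is a normalized law for small $|\epsilon|$. The second derivative of $h(p_t)$ along this path, at $\epsilon=0$, is $-\|(\psi\mu)*\phi_t\|_t^2$. Differentiation is justified by $|(\psi\mu)*\phi_t|\le\|\psi\|_\infty p_t$.

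By (4) and local maximality, $k=(\psi\mu)*\phi_\omega$ satisfies
$$\|k\|_\omega^2\le\|(\psi\mu)*\phi_\sigma\|_\sigma^2+\|(\psi\mu)*\phi_\tau\|_\tau^2\le2\|Pk\|_s^2 .$$
Let $\mathcal S\subset\mathcal H_\omega$ be the closed complex span of these functions. Treating real and imaginary parts separately and passing to limits, we obtain
$$\|k\|_\omega\le\sqrt2\,\|Pk\|_s\qquad\text{for all }k\in\mathcal S.\tag{5}$$

*Step 3: an analytic set containing the support.* Extend $\phi_\omega$ holomorphically, and put $k_z(y)=\phi_\omega(y-z)$ for $z\in\mathbb C^d$. We have $p_\omega(y)\ge c\exp(-(|y|+c')^2/2\omega^2)$ for some $c,c'>0$. It follows that $z\mapsto k_z$ is an entire map into $\mathcal H_\omega$.

Choose bounded real $\psi_1,\dots,\psi_r$ whose images form a basis of the range of $\psi\mapsto\int\psi m\,d\mu$. Extend the coordinate functionals of this basis linearly to $\mathbb R^{2d+1}$, and compose them with $m$. This gives polynomials $c_1,\dots,c_r$ of degree at most $2$ such that, for every bounded real $\psi$, the function
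$$\psi-\sum_j\Big(\int c_j\psi\,d\mu\Big)\psi_j$$
satisfies the constraints of Step 2. Define
$$\tilde k_z=k_z-\sum_jc_j(z)\,(\psi_j\mu)*\phi_\omega,\qquad\mathcal V=\{z\in\mathbb C^d:\tilde k_z\in\mathcal S\}.$$

For $u\in\operatorname{supp}\mu$, take $\psi=\mathbf 1_{u+B_\epsilon}/\mu(u+B_\epsilon)$ and let $\epsilon\to0$. This shows that $u\in\mathcal V$. Moreover, $\mathcal V$ is the common zero set of the entire functions $z\mapsto\langle\tilde k_z,k\rangle$ with $k\perp\mathcal S$. It is therefore a closed complex analytic set.

*Step 4: $\mathcal V$ is discrete.* Write $z=a+ib$. Then $|k_z|=e^{|b|^2/2\omega^2}k_a$ and $Pk_z=\phi_s(\cdot-z)$, so
$$\|k_z\|_\omega=e^{|b|^2/2\omega^2}\|k_a\|_\omega,\qquad\|Pk_z\|_s\le e^{|b|^2/2s^2}\|k_a\|_\omega .$$
Also $\|k_a\|_\omega\ge1$, by Cauchy–Schwarz. For $z\in\mathcal V$, applying (5) to $\tilde k_z$ gives
$$\Big(e^{|b|^2/2\omega^2}-\sqrt2\,e^{|b|^2/2s^2}\Big)\|k_a\|_\omega\le c\,(1+|z|^2).$$
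Since $s>\omega$, we conclude that $|b|^2=O(\log(2+|z|))$ on $\mathcal V$.

The entire function $\exp(-\sum_jz_j^2)$ has modulus $\exp(2|b|^2-|z|^2)$, which therefore tends to zero at infinity on $\mathcal V$. So this modulus attains a maximum on each irreducible component of $\mathcal V$. By the maximum principle it is a positive constant there, and the component is compact.

Compact analytic subsets of $\mathbb C^d$ are finite, and irreducible components form a locally finite family (Chirka, 1989). Hence $\mathcal V$ has finitely many points in each bounded set, and so does $\operatorname{supp}\mu$. $\square$

### Proof of Theorem 3.5

*Construction.* Let $\nu$ be $R$-stealthy with $R$-separated support, and fix $0<r<R$. We claim that for each polynomial $P$, uniformly in $x_0\in\mathbb R^d$ and $s\ge1$,
$$\int P\Big(\frac{x-x_0}s\Big)\phi_s(x-x_0)\,\nu(dx)=\int P\phi\,dx+O\big(e^{-2\pi^2r^2s^2}\big).\tag{6}$$

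To see this, split the Fourier transform of $P(x/s)\phi_s(x)$ with a smooth radial cutoff, compactly supported in $B_R$ and equal to $1$ on $B_{(r+R)/2}$. Every translate of the low-frequency part is integrated exactly by $\nu$. The transform of the other part has all derivatives up to order $d+1$ of $L^1$ norm $O(e^{-2\pi^2r^2s^2})$. That part is therefore $O(e^{-2\pi^2r^2s^2}(1+|x|)^{-d-1})$, which proves (6).

Put $\nu_\ell(A)=\ell^d\nu(A/\ell)$, and let $U_0$ have law proportional to $\phi(u)\,\nu_\ell(du)$. Set
$$\bar\sigma^2=\frac{\sigma^2}{1+\sigma^2}\le\frac12,\qquad\eta=e^{-2\pi^2r^2\bar\sigma^2/\ell^2}=e^{-\beta r^2/(2(1+\sigma^2))}.$$
By (6) with $s=1/\ell$, the normalizing constant is $1+O(\eta^2)$. Likewise, the first two moments of $U_0$ are within $O(\eta^2)$ of the standard Gaussian ones.

With $g=\phi*\phi_\sigma$, we have
$$\phi(u)\,\phi_\sigma(y-u)=g(y)\,\phi_{\bar\sigma}\Big(u-\frac y{1+\sigma^2}\Big).$$
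By (6) with $s=\bar\sigma/\ell$, the density of $U_0+\sigma N$ is thus $(1+O(\eta))g$, uniformly. Its divergence from $g$ is at most the $\chi^2$-divergence, which is $O(\eta^2)$. Together with the moment estimate, this gives $I(U_0;U_0+\sigma N)\ge C-O(\eta^2)$.

Center and rescale the coordinates of $U_0$ to obtain a normalized vector $U=U'$. All scaling factors are at least some $c\le1$ with $c=1-O(\eta^2)$. Data processing and the inequality $h(cU_0+\sigma N)\ge h(cU_0+c\sigma N)$ give
$$I(U;Y)\ge I(U_0;cU_0+\sigma N)\ge I(U_0;U_0+\sigma N)+d\log c\ge C-O(\eta^2).$$

For large $\beta$, the support of $U$ is $r\ell$-separated. Let $w_u$ denote its weights. Applying $\log(1+\sum x_v)\le\sum\sqrt{x_v}$ to Bayes' formula, we get
$$I(U;Y\mid Y')\le H(U\mid Y')\le\sum_{u\ne v}\sqrt{w_uw_v}\,e^{-|u-v|^2/8\tau^2}\le\sup_u\sum_{v\ne u}e^{-|u-v|^2/8\tau^2}=O(e^{-\beta r^2}).$$
Hence $\delta_{\rm inv}=O(e^{-\beta r^2/(1+\sigma^2)})$ for every $r^2<\Gamma_d$, uniformly in $\sigma\le1$.

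*Converse.* Suppose that along a sequence with $\sigma\le1$ and $\beta\to\infty$, there are normalized pairs with gaps at most $e^{-R^2\beta}$. Let $\nu$ be a subsequential limit of their local views. By Lemma B.1, it is almost surely $R$-stealthy.

If $U=U'$, then the support of $\nu$ is $R$-separated by Lemma B.2. Hence $R^2\le\Gamma_d$.

For general pairs, suppose that there is a certificate of radius $R_0<R$. Let $\alpha$ be the autocorrelation of $\nu$, defined in Appendix B. Lemmas B.4 and B.5 and Theorem 2.2 give
$$1\ge\alpha(\{0\})\ge R^d/\Delta_d\ge(R/R_0)^d>1,$$
a contradiction. Hence $R^2\le L_d$.

Finally, $\delta_{\rm all}\le\delta_{\rm inv}$, so letting $\sigma\to0$ gives $\Gamma_d\le L_d$. $\square$

### Proof of Theorem 3.4

*Part (a).* The lattice $\Lambda_d$ gives $\Gamma_d\ge R_d^2$, and Theorem 2.3 gives $L_d\le R_d^2$. The claim follows from Theorem 3.5.

*Part (b).* Convergence of $U_n$ and tightness are part of Lemma B.1. Let $\nu$ be a subsequential limit, with support $S$ and autocorrelation $\alpha$. Let $F$ be the certificate from Theorem 2.3. Lemmas B.4 and B.5 yield
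$$1\le R_d^d/\Delta_d\le\alpha(\{0\})\le\alpha(\{0\})+\int_{x\ne0}\hat F\,d\alpha\le1 .$$
Thus $\alpha(\{0\})=1$, and $\alpha$ is carried by the closed set $\{0\}\cup\{\hat F=0\}$. By (10), almost surely all differences of points of $S$ lie in this set.

In particular, $S$ is $R_d$-separated if $d\in\{1,8,24\}$. For $d=2$, the same follows from Lemma B.2. The intensity $\rho$ of the stationary set $S$ is therefore at most $\Delta_d/R_d^d\le1$. Since $\nu$ has intensity one,
$$\mathbb E\sum_{x\in S\cap[0,1)^d}\big(\nu(\{x\})-1\big)^2=\alpha(\{0\})-2+\rho\le0 .$$
Hence $\rho=1$, and $\nu$ is almost surely the counting measure of $S$.

Let $d\in\{1,8,24\}$. Fix $x_0\in S$, and let $\Lambda$ be the group generated by $S-x_0$. If $d=1$, then $\Lambda\subseteq\mathbb Z$. Otherwise, all squared distances in $S$ are even integers. By polarization, the generators then have integer inner products, and every vector of $\Lambda$ has even squared length.

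A stealthy measure cannot be supported in a hyperplane, as one sees by translating a test function away from it. So $\Lambda$ is an integral lattice of full rank, and its covolume $v$ is at least $1$.

Choose a strictly positive $K\in\mathcal K_{R_d}$ whose spectrum contains no nonzero point of the dual lattice. Such functions are constructed at the start of Appendix B. Stealthiness and Poisson summation give
$$\int K\,dx=\sum_{x\in S}K(x)\le\sum_{x\in x_0+\Lambda}K(x)=\frac1v\int K\,dx .$$
Hence $v=1$ and $S=x_0+\Lambda$. For $d=1$, this gives $\Lambda=\mathbb Z$. The only even unimodular lattice of rank $8$ is $E_8$, and the only one of rank $24$ with minimal distance at least $2$ is the Leech lattice (Conway & Sloane, 1999).

Let $d=2$. Every Voronoi cell of an $R_2$-separated set has area at least $1$, with equality only for the regular hexagon of inradius $R_2/2$ centered at its point (Fejes Tóth, 1953). By stationarity, the mean area of the typical cell is $1/\rho=1$. So almost surely all cells are such hexagons, and $S$ is a copy of $\Lambda_2$. $\square$

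## B Supplementary results on local limits

Throughout this section, $R>0$ is fixed, $\sigma_n\le1$ and $\beta_n\to\infty$. The pairs $(U_n,U_n')$ are normalized and have gaps $\delta_n\le e^{-(R^2-o(1))\beta_n}$. We write $\nu_n$ for the local view of $U_n$, and otherwise suppress $n$.

Let $\mu$ be the law of $U$, and put $p=\mu*\phi_\sigma$ and $g=\phi*\phi_\sigma$. Lemma 3.1 and Pinsker's inequality give
$$D(p\|g)\le\delta,\qquad\|p-g\|_1\le\sqrt{2\delta},\qquad I(U;Y\mid Y')\le\delta.\tag{7}$$
By (3), $\sigma/\ell=\sqrt\beta/2\pi$ and $\ell/\tau=\sqrt{8\beta}$. In particular, $\ell=O(\beta^{-1/2})$.

We use two auxiliary test functions. Take a real Schwartz function $k$ with compact spectrum and $k(0)=2$. For small $t$, the function $K_0(x)=k(tx)^2$ belongs to $\mathcal K_R$ and dominates $\mathbf 1_{B_1}$. The function $K_0*\phi$ also belongs to $\mathcal K_R$, and it dominates a positive multiple of $\phi$. Both spectra shrink to the origin as $t\to0$.

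### Consequences of the first noise

**Lemma B.1.** *We have $U_n\to\mathcal N(0,\mathrm I)$ in distribution, and the sequence $(\nu_n)$ is tight. For each $K\in\mathcal K_R$,*
$$\mathbb E\Big|\nu_n(K)-\int K\,dx\Big|=O(\beta^{-1/2}).\tag{8}$$
*Every subsequential limit $\nu$ is stationary with intensity one. Almost surely, it is $R$-stealthy and satisfies $\sup_x\nu(x+B_1)\le\int K_0\,dx$.*

*Proof.* By (7), $|\hat\mu-\hat\phi|\,\hat\phi_\sigma\le\sqrt{2\delta}$. Since $\sigma\le1$, the convergence of $U_n$ follows.

Fubini's theorem gives $\mathbb E\nu_n(\varphi)=\int\varphi\,dx$ for all $\varphi\ge0$. This proves tightness. By truncation, it also shows that along a convergent subsequence, $\nu_n(\varphi)\to\nu(\varphi)$ in distribution for every continuous integrable $\varphi$.

The shift by $x$ of the local view at $V$ is the local view at $V+\ell x$, multiplied by $\phi(V+\ell x)/\phi(V)$. This factor tends to $1$, and the law of $V+\ell x$ tends to that of $V$ in total variation. Hence $\nu$ is stationary.

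Let $\hat K$ be supported in $B_r$ with $r<R$, and put $K_\ell(x)=\ell^{-d}K(-x/\ell)$. The left side of (8) equals
$$\Big\|\mu*K_\ell-\phi\int K\,dx\Big\|_1\le\|(\mu-\phi)*K_\ell\|_1+O(\ell).$$
Define $G$ by $\hat G(\xi)=\hat K(\xi)e^{\beta|\xi|^2/2}$. By (3), $K_\ell=\phi_\sigma*G_\ell$. Bounding the derivatives of $\hat G$ up to order $d+1$ gives $\|G\|_1=O(\beta^{d+1}e^{\beta r^2/2})$. Hence
$$\|(\mu-\phi)*K_\ell\|_1\le\|p-g\|_1\|G\|_1\le\sqrt{2\delta}\,\|G\|_1,$$
which is exponentially small in $\beta$. This proves (8).

Thus, for each $K\in\mathcal K_R$, we have $\nu(K)=\int K\,dx$ almost surely. Applying this to the rational translates of $K_0$ gives the uniform bound and intensity one. Applying it to a countable dense subset of $\mathcal K_R$ gives stealthiness. $\square$

### Consequences of the second noise

**Lemma B.2.** *Fix $0<r<R$. There are $c>0$ and measurable sets $\mathcal G_n\subset\mathbb R^{2d}$ such that, for large $n$, we have $\mathbb P((U,U')\notin\mathcal G_n)\le e^{-c\beta}$ and*
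$$(u_1,u_1'),(u_2,u_2')\in\mathcal G_n,\quad|u_1-u_2|>2\tau\quad\Longrightarrow\quad|u_1'-u_2'|>r\ell.\tag{9}$$
*If $U_n=U_n'$, then every subsequential limit $\nu$ almost surely has $R$-separated support.*

*Proof.* Let $\tilde U$ be drawn from the posterior of $U$ given $Y'$, using fresh randomness. We apply three facts conditionally on $Y'$:

- $D(p_1\|p_2)\ge\|\sqrt{p_1}-\sqrt{p_2}\|_2^2$ for densities $p_1,p_2$.
- If $\xi,\tilde\xi$ are i.i.d. in a Hilbert space and $\xi_0$ is fixed, then $\mathbb E\|\xi-\xi_0\|^2\ge\frac12\mathbb E\|\xi-\tilde\xi\|^2$.
- $\int\sqrt{\phi_\sigma(y-u)\phi_\sigma(y-\tilde u)}\,dy=e^{-|u-\tilde u|^2/8\sigma^2}$.

Take $\xi=\sqrt{\phi_\sigma(\cdot-U)}$, and let $\xi_0$ be the square root of the density of $Y$ given $Y'$. We obtain
$$\delta\ge I(U;Y\mid Y')\ge\mathbb E\big[1-e^{-|U-\tilde U|^2/8\sigma^2}\big].$$
Hence $\mathbb P(|U-\tilde U|>\tau)=O(\beta^2\delta)$.

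Let $e(u,u')$ be the probability that the posterior sampler, applied to $u'+\tau N'$, returns a point farther than $\tau$ from $u$. Let $Q$ be the standard Gaussian tail function. Set
$$\theta=Q(r\ell/2\tau)=e^{-(r^2+o(1))\beta},\qquad\mathcal G_n=\{(u,u'):e(u,u')<\theta\}.$$
Markov's inequality gives $\mathbb P((U,U')\notin\mathcal G_n)=O(\beta^2\delta/\theta)\le e^{-c\beta}$.

For two pairs as in (9), the closed balls of radius $\tau$ about $u_1$ and $u_2$ are disjoint. The sampler thus gives a test between $\mathcal N(u_1',\tau^2\mathrm I)$ and $\mathcal N(u_2',\tau^2\mathrm I)$ whose two error probabilities sum to less than $2\theta$. The smallest possible sum is $2Q(|u_1'-u_2'|/2\tau)$. This proves (9).

Suppose that $U=U'$. Restricting $\mu$ to $\{u:(u,u)\in\mathcal G_n\}$ changes $\nu_n$ by a measure of intensity at most $e^{-c\beta}$, so it does not change the limit. The restricted local view is carried by a set with no distances in $(2\tau/\ell,r]$, and $\tau/\ell\to0$. Hence $\nu\otimes\nu$ almost surely vanishes on the open set $\{0<|x-y|<r\}$. Now let $r\uparrow R$. $\square$

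For general pairs, (9) separates the values of $U'$, whereas stealthiness concerns $U$. We connect the two through entropy.

**Lemma B.3.** *Fix $0<\epsilon\le1$, and let $q=\mu*\phi_{\epsilon\ell}$. Then*
$$\liminf_{n\to\infty}D(q\|\phi)\ge\log\frac{R^d}{\Delta_d}-\frac d2\log(2\pi e\epsilon^2).$$

*Proof.* Let $W=U+\epsilon\ell N''$, which has density $q$. We can simulate $W$ from $m=\lceil\sigma^2/(\epsilon\ell)^2\rceil=O(\beta)$ copies of $Y$ with independent noises, by averaging them and adding noise. Information is subadditive over conditionally independent observations, so $I(U;W\mid Y')\le m\delta=o(1)$. Therefore
$$I(U;W)=I(Y';W)+o(1).$$

Fix $0<r<R$, and partition $\mathbb R^d$ into cubes of side $a=\ell\beta^{1/4}$. Note that $a\to0$ and $a/\ell\to\infty$. For each cube, choose a maximal family of pairs $(u_j,u_j')\in\mathcal G_n$ with $u_j'$ in the cube and with the $u_j$ at mutual distances greater than $2\tau$. By (9), the family has at most $(\Delta_d+o(1))(a/r\ell)^d$ members.

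Let $A$ be the cube containing $U'$. If $(U,U')\notin\mathcal G_n$, put $T=0$. Otherwise, let $T\ge1$ be the first index in the family of $A$ with $|U-u_T|\le2\tau$. Such an index exists by maximality.

A uniform point of the random cube $A$ has entropy $H(A)+d\log a$ and second moment at most $d(1+a)^2$. The Gaussian maximum entropy bound then gives
$$H(A,T)\le\frac d2\log(2\pi e)+\log\frac{\Delta_d}{(r\ell)^d}+o(1).$$

The pair $(A,T)$ is a function of $(U,U')$. Conditionally on it, the noises keep their laws, and $W-U-U'-Y'$ is a Markov chain. We bound the conditional information between $Y'$ and $W$ by a Gaussian capacity:

- If $T\ge1$, then $U$ lies in a fixed ball of radius $2\tau$. The bound is $\frac d2\log(1+4\tau^2/(\epsilon\ell)^2)=o(1)$.
- If $T=0$, then $U'$ lies in a fixed cube. The bound is $\frac d2\log(1+a^2/\tau^2)=O(\log\beta)$, and this case has probability at most $e^{-c\beta}$.

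Thus $I(Y';W)\le H(A,T)+I(Y';W\mid A,T)=H(A,T)+o(1)$. Finally,
$$h(W)=I(U;W)+\frac d2\log(2\pi e\epsilon^2\ell^2),\qquad D(q\|\phi)\ge\frac d2\log(2\pi e)-h(W),$$
where the inequality uses $\mathbb E|W|^2\ge d$. Combining these bounds and letting $r\uparrow R$ proves the lemma. $\square$

### Two bounds on the autocorrelation

Let $\nu$ be a subsequential limit. Its Palm expectation $\mathbb E^0$ (Kallenberg, 2017) is defined by
$$\mathbb E\int G\big(x,\nu(x+\cdot)\big)\,\nu(dx)=\int\mathbb E^0G(x,\nu)\,dx\qquad(G\ge0).$$
The *autocorrelation* of $\nu$ is the measure $\alpha=\mathbb E^0\nu$. Equivalently,
$$\mathbb E\iint G(x,y)\,\nu(dx)\,\nu(dy)=\iint G(x,x+y)\,dx\,\alpha(dy)\qquad(G\ge0).\tag{10}$$
By (10), $\alpha$ is symmetric and positive definite, and $\alpha(\{0\})=\mathbb E\sum_{x\in[0,1)^d}\nu(\{x\})^2$. Translation-invariant almost sure properties of $\nu$ also hold under $\mathbb E^0$. Hence $\alpha$ is $R$-stealthy, by Lemma B.1.

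**Lemma B.4.** *We have $\alpha(\{0\})\ge R^d/\Delta_d$.*

*Proof.* Fix $0<\epsilon\le1$, and put $\Psi(t)=t\log t$. With $q$ as in Lemma B.3, let $Z_n=\nu_n(\phi_\epsilon)=q(V)/\phi(V)$. Then $D(q\|\phi)=\mathbb E\Psi(Z_n)$.

*Step 1: passage to the limit.* Choose $K\in\mathcal K_R$ with $K\ge\phi_\epsilon$, for instance a multiple of $K_0*\phi$. Put $M=2\int K\,dx\ge2$ and $\Omega_n=\{q>M\phi\}$. On the event $Z_n>M$, we have $Z_n\le2(\nu_n(K)-\int K\,dx)$. So (8) gives
$$\int_{\Omega_n}q\,dv=O(\beta^{-1/2}).$$

For large $n$, we have $q\le bp$ with $b=(\sigma/\epsilon\ell)^d=O(\beta^{d/2})$. Also $g(v)/\phi(v)\le e^{|v|^2/2}$. Therefore
$$\int_{\Omega_n}q\log\frac q\phi\le\log b\int_{\Omega_n}q\;+\;b\int p\log_+\frac pg\;+\;\frac12\int_{\Omega_n}|v|^2q .$$
The first term is $O(\beta^{-1/2}\log\beta)$. The second is at most $b\,(D(p\|g)+\|p-g\|_1)$, which is $o(1)$ by (7). The densities $q$ converge weakly to $\phi$, and their second moments converge as well. So $|v|^2$ is uniformly integrable under them, and the third term is also $o(1)$.

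Hence $\mathbb E\Psi(Z_n)\le\mathbb E\Psi(\min(Z_n,M))+o(1)$. The truncated function is bounded and continuous, and $\nu(\phi_\epsilon)\le M$ almost surely. Lemma B.3 now gives
$$\mathbb E\Psi\big(\nu(\phi_\epsilon)\big)+d\log\epsilon\ge\log\frac{R^d}{\Delta_d}-\frac d2\log(2\pi e).\tag{11}$$

*Step 2: removing the smoothing.* By the definition of $\mathbb E^0$ and Jensen's inequality,
$$\mathbb E\Psi\big(\nu(\phi_\epsilon)\big)=\int\phi_\epsilon(x)\,\mathbb E^0\log(\nu*\phi_\epsilon)(-x)\,dx\le\int\phi_\epsilon(x)\log(\alpha*\phi_\epsilon)(x)\,dx .$$
After rescaling, the left side of (11) is thus at most
$$\int\phi(x)\log\Big(\int\phi(x-y/\epsilon)\,\alpha(dy)\Big)dx .$$

Since $\phi(x-y/\epsilon)\le\phi(\epsilon x-y)$, the inner integral is bounded uniformly in $x$ and $\epsilon$. By dominated convergence, it tends to $\alpha(\{0\})\phi(x)$ as $\epsilon\to0$. By the reverse Fatou lemma, the upper limit of the whole expression is at most $\log\alpha(\{0\})-\frac d2\log(2\pi e)$. Comparing with (11) completes the proof. $\square$

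**Lemma B.5.** *If $F$ is a certificate of radius at most $R$, then*
$$\alpha(\{0\})+\int_{x\ne0}\hat F\,d\alpha\le1 .$$

*Proof.* By the Bochner–Schwartz theorem, there is a measure $\hat\alpha\ge0$ such that $\alpha(\hat\varphi)=\hat\alpha(\varphi)$ for all Schwartz functions $\varphi$. Taking $\varphi$ to be a translate of a Gaussian shows that $\hat\alpha$, like $\alpha$, gives uniformly bounded mass to unit balls.

The identity extends to $\varphi=F$. Indeed, let $\chi$ be an even, smooth, compactly supported probability density, and let $\chi_j(x)=j^d\chi(jx)$. The Schwartz functions $(F*\chi_j)\hat\chi_j$ converge pointwise to $F$, and their transforms converge pointwise to $\hat F$. Both sequences are uniformly $O((1+|x|)^{-d-\eta})$, so dominated convergence applies.

Since $\alpha$ is $R$-stealthy, the restriction of $\hat\alpha$ to $B_R$ is the unit mass at the origin. Therefore
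$$\alpha(\{0\})+\int_{x\ne0}\hat F\,d\alpha=\alpha(\hat F)=F(0)+\int_{|\xi|\ge R}F\,d\hat\alpha\le1.\qquad\square$$
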